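# Sharp Performance Limits of Dictionary Learning for Sparse Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the local minimax mean squared error (MSE) of learning an incoherent, possibly overcomplete $m\times p$ dictionary from $N$ noisy signals with $s$-sparse Gaussian coefficients. The result is non-asymptotic and sharp up to absolute constants. It exhibits a phase transition at signal-to-noise ratio $\mathrm{SNR}=1$. Below it, the sample complexity is proportional to $mp\,(p/s)^2\,\mathrm{SNR}^{-4}$. Above it, the exponent of $p/s$ is $1+1/\mathrm{SNR}$. The lower bound holds for every dictionary and exceeds the earlier ones by polynomial factors at low and moderate SNR. The matching upper bound is attained by moment estimators, even where the supports cannot be recovered.

## 1. Introduction

Suppose that $N$ signals $y_1,\dots,y_N\in\mathbb R^m$ are drawn independently from the model
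$$y=Dx+w.\tag{1}$$
Here $D\in\mathbb R^{m\times p}$, $p\ge m$, is an unknown dictionary, $x$ has $s$ nonzero Gaussian entries in random positions, and $w$ is white Gaussian noise. We ask how accurately $D$ can be estimated when it is known to lie within distance $r$ of a reference dictionary. We write $\rho$ for the SNR of an active coefficient.

*State of the Art:* Jung, Eldar and Görtz [1] bounded the minimax risk from below by $\min\{r^2/16,\ p^2/(5120Ns\rho)\}$, for $r\le1/\sqrt p$ and $m\gtrsim s\log(p/s)$. In [2] they obtained the orders
$$\min\Big\{r^2,\frac{mp^2}{Ns\rho}\Big\}\qquad\text{and, for small }\rho,\qquad\min\Big\{\frac{r^2}s,\frac{mp^2}{Ns^2\rho^2}\Big\}.\tag{2}$$
These appear to be the strongest published bounds for this problem. Tensor versions are given in [3]. All of them are proved by revealing the coefficients or their supports to the learner. Guarantees for particular schemes include [4, 5, 6].

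Sharp rates are known for related problems, namely independent component analysis [7] and colliding atoms in fixed dimensions [8]. In latent variable models at low SNR, the risk is governed by the first informative moment [9, 10]. These results do not give the joint dependence on $m,p,s,\rho$ and $N$ in (1).

*Contribution:* We identify an explicit quantity $J$, depending only on $s/p$ and $\rho$, for which the minimax risk has order $\min\{r^2,mp/(NJ)\}$. We prove the lower bound for every reference dictionary. We prove the finite-sample upper bound for incoherent ones, including overcomplete dictionaries with nearly linear sparsity. This answers a question raised in [1], whether accounting for the unknown supports tightens the bound, and determines by how much.

*Outline of the Paper:* Section 2 states the problem and defines $J$. Section 3 contains the main result, which is proved in Section 4. Section 5 gives examples.

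*Notation:* The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The columns of $D$ are $d_j$, those indexed by $S$ form $D_S$, and likewise for other matrices. We write $\zeta$ for a standard normal variable, $\varphi$ for the standard normal density on $\mathbb R^m$, and $\partial_u$ for a directional derivative. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are absolute.

## 2. Problem Formulation

### 2.1 The Dictionary Learning Problem

We use the model of [1]. The support $S$ of $x$ is uniform among the $s$-subsets of $[p]=\{1,\dots,p\}$. Given $S$, we have $x_S\sim\mathcal N(0,\sigma_a^2I)$, and independently $w\sim\mathcal N(0,\sigma^2I)$. The parameters $s,\sigma_a,\sigma$ are known, and $\rho=\sigma_a^2/\sigma^2$. We rescale so that $\sigma=1$.

Let $\mathcal D$ be the set of $m\times p$ matrices with unit columns. For $D_0\in\mathcal D$, put $\mathcal X(D_0,r)=\{D\in\mathcal D:\|D-D_0\|_F\le r\}$. The minimax risk is
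$$\varepsilon=\inf_{\widehat D}\ \sup_{D\in\mathcal X(D_0,r)}\mathrm E\|\widehat D-D\|_F^2 .$$
Throughout we assume $p>64$, $2\le m\le p$ and $1\le s\le p/2$, all of which follow from the hypotheses in [1]. We abbreviate
$$\theta=s/p,\qquad \ell=\log p,\qquad n=(m-1)p,\qquad b=\rho/(1+\rho).$$

### 2.2 Information Theory of Dictionary Learning

Revealing $S$ tells the learner which signals contain a given atom. At moderate SNR, most of these occurrences would otherwise go unnoticed. We therefore reveal only $s-1$ of the active atoms, chosen so as to say nothing about the atom under study. This leads to
$$\Psi_\theta(a)=\mathrm E\big[\zeta^2\min\{1,\theta e^{a\zeta^2/2}\}\big],\qquad 
J=\frac{\theta\rho^2}{1+\rho}\cdot\Psi_\theta(\rho)\cdot\Big(\frac{\rho}{1+\rho}\Big)^2 .\tag{3}$$
The first factor of $J$ corresponds to known supports. The second is the cost of detecting an atom. The third is the cost of perturbations that preserve $DD^T$.

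We will use
$$\theta\le\Psi_\theta(a)\le\frac{\theta}{(1-a)^{3/2}}\quad(0\le a<1),\qquad 
\Psi_\theta(a)\asymp\theta^{1/a}\sqrt{1+\frac{\log(1/\theta)}a}\quad(a\ge\tfrac43).\tag{4}$$
The first estimate is a Gaussian integral. For the second, split the expectation at $|\zeta|=t$, where $t^2=2\log(1/\theta)/a$. The outer part has order $(1+t)\theta^{1/a}$, and the inner part is at most $t\theta^{1/a}/(a-1)$. The same split covers any $a$ bounded away from $1$ from above, and it gives $\Psi_\theta(1)\asymp\theta\log^{3/2}(1/\theta)$.

## 3. Matching Bounds on the Minimax Risk

For the upper bound we need the usual measures of conditioning. With $a_j$ denoting the columns of $D_0$, put
$$\kappa=\|D_0\|^2,\qquad \mu=\max_{i\ne j}|\langle a_i,a_j\rangle|,\qquad \delta=\max_{|S|\le2s}\|(D_0)_S^T(D_0)_S-I\|.$$

**Theorem 3.1.** *There are absolute constants $c,c_0,C>0$ such that the following holds for all $\rho>0$ and $N\ge1$.*

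*(a) Let $D_0\in\mathcal D$ be arbitrary. If $r\le\min\{1,\sqrt p/(2s)\}$ or $r\le\sqrt p\min\{1,\rho\}$, then*
$$\varepsilon\ge c\min\Big\{r^2,\frac{mp}{NJ}\Big\}.$$

*(b) Suppose that*
$$\delta^2+\kappa(\mu+r)+\kappa^2\theta\le c_0/\ell^3,\tag{5}$$
*and that*
$$\rho\le\frac{m}{sr^2\ell^2}\qquad\text{or}\qquad N\ge C\big(p\,\ell\log(2+\rho)\big)^2.\tag{6}$$
*Then*
$$\varepsilon\le C\min\Big\{r^2,\frac{mp}{NJ}\Big\}.$$

Part (a) covers every radius $r\le1/\sqrt p$ considered in [1]. For these radii, (5) implies that the first alternative in (6) holds whenever $\rho\le p$, since $m\ge s\ell^2$ by (11) below. The risk is then determined *for every sample size*.

By (4), the rate takes the following forms. Here $\gamma>0$ is fixed, and the constants depend on it.

| SNR | order of $mp/(NJ)$ |
|---|---|
| $\rho\le1-\gamma$ | $\dfrac{mp}{N}\cdot\dfrac{(p/s)^2}{\rho^4}$ |
| $\rho=1$ | $\dfrac{mp}{N}\cdot\dfrac{(p/s)^2}{\log^{3/2}(p/s)}$ |
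| $\rho\ge1+\gamma$ | $\dfrac{mp}{N}\cdot\dfrac{(p/s)^{1+1/\rho}}{\rho\sqrt{1+\log(p/s)/\rho}}$ |

At low SNR, this exceeds both $1/N$ terms in (2) by a factor of order at least $(p/s)\rho^{-2}$. At fixed $\rho>1$, the gain is $(p/s)^{1/\rho}/\sqrt{\log(p/s)}$. For $\rho\ge\log(p/s)$, part (b) shows that the first bound in (2) has the correct order. The exponent $1+1/\rho$ also arises in testing for sparse variance contamination in one dimension [11].

Some restrictions of the types (5) and (6) are necessary. Lemma 4.3 shows that the risk grows like an arbitrarily high power of $1/\rho$ when $p$ is large enough relative to $m$. Also, the first atom is never used with probability $(1-\theta)^N$. A two-point argument therefore gives $\varepsilon\ge r^2(1-\theta)^N/4$ for $r\le1$, whereas $J\to\infty$ as $\rho\to\infty$.

## 4. Proof of the Main Result

We work in local coordinates. For $A\in\mathcal D$, let $\mathcal T_A$ be the $n$-dimensional space of matrices $T$ with $t_j\perp a_j$ for all $j$, and let $P_A$ be the orthogonal projection onto it. For $\max_j\|t_j\|\le1/2$, define $D(T)\in\mathcal D$ by
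$$d_j=t_j+\sqrt{1-\|t_j\|^2}\,a_j .$$
Then $T=P_AD(T)$, and
$$\|T-T'\|_F\le\|D(T)-D(T')\|_F\le2\|T-T'\|_F .$$
Given $U\in\mathcal T_A$, we always write $V$ for the derivative of $D(T)$ in direction $U$. It satisfies
$$v_j\perp d_j,\qquad\langle u_j,v_j\rangle=\|u_j\|^2,\qquad\|v_j-u_j\|\le2\|t_j\|\|u_j\|.\tag{7}$$
For $R\le1/2$, the set $\mathcal X(A,R)$ is convex in these coordinates, because $\|D(T)-A\|_F^2=\sum_j(2-2\sqrt{1-\|t_j\|^2})$ is a convex function.

### 4.1 The Lower Bound

In this subsection $A=D_0$. We use two standard facts about Hermite expansions in $L^2(\varphi)$.

First, let $g,g'$ be the densities of finite mixtures of $\mathcal N(0,I+\rho M)$ and $\mathcal N(0,I+\rho M')$, where $M,M'\succeq0$ are random and $\rho\|M\|,\rho\|M'\|\le1/2$. Then $(g-g')/\varphi$ has only even-degree components, and the component of degree $2k$ has squared norm
$$4^{-k}\tbinom{2k}{k}\rho^{2k}\big\|\mathrm{Sym}\big(\mathrm EM^{\otimes k}-\mathrm EM'^{\otimes k}\big)\big\|_F^2 .\tag{8}$$
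Here Sym denotes tensor symmetrization. Second, for a unit vector $u$, the map $h\mapsto\partial_u(h\varphi)/\varphi$ sends degree $k$ to degree $k+1$ with norm at most $\sqrt{k+1}$.

Let $f$ be the density of $y$, and $f_j$ its density given $j\in S$. Write $\|g\|_f^2=\int g^2/f$.

**Lemma 4.1.** *For every $D\in\mathcal D$, every unit vector $u\perp d_j$ and every $m\times m$ matrix $M$:*

1. $\|\rho\theta\,\partial_u\partial_{d_j}f_j\|_f^2\le2\theta\rho^2\Psi_\theta(\rho)/(1+\rho)$;
2. $\|\partial_u\partial_{d_j}(f_j-f)\|_f^2\lesssim\rho^2$ *if $\rho\le1/2$*;
3. $\|\mathrm{Tr}(M\nabla^2f)\|_f^2\le2\|M\|_F^2$.

*Proof.* By Cauchy–Schwarz, the functional $(g,q)\mapsto\int g^2/q$ is jointly convex. It does not increase when $g$ and $q$ are convolved with the same probability measure.

Generate $S$ as follows. Draw a uniform $(s-1)$-subset $S'$ of $[p]\setminus\{j\}$. With probability $\theta$, add $j$. Otherwise add a uniform index outside $S'\cup\{j\}$. The resulting set is uniform. Let
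$$\gamma_i(y)=(1+\rho)^{-1/2}e^{b\langle d_i,y\rangle^2/2}\varphi(y)$$
be the density of $\mathcal N(0,I+\rho d_id_i^T)$, and put
$$q=\theta\gamma_j+\frac{1-\theta}{p-s}\sum_{i\notin S'\cup\{j\}}\gamma_i .$$
The pair $(f_j,f)$ arises from $(\gamma_j,q)$ by convolving with $\mathcal N(0,\rho D_{S'}D_{S'}^T)$ and averaging over $S'$. It therefore suffices to prove claims 1 and 2 for $(\gamma_j,q)$.

With $z=\langle d_j,y\rangle$, we have $\partial_u\partial_{d_j}\gamma_j=\langle u,y\rangle z\gamma_j/(1+\rho)$. Since every $\gamma_i$ is at least $(1+\rho)^{-1/2}\varphi$,
$$\frac{\gamma_j}{q}\le\frac{e^{bz^2/2}}{1-\theta+\theta e^{bz^2/2}}\le\frac2\theta\min\{1,\theta e^{bz^2/2}\}.$$
Under $\gamma_j$, the variables $\langle u,y\rangle\sim\mathcal N(0,1)$ and $z\sim\mathcal N(0,1+\rho)$ are independent. This gives claim 1.

For claim 2, use $q\gtrsim\varphi$. By the Hermite facts, every $i$ satisfies
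$$\|\partial_u\partial_{d_j}(\gamma_i-\varphi)\|_\varphi^2\le\sum_{k\ge1}(2k+1)(2k+2)\rho^{2k}\lesssim\rho^2 .$$
The triangle inequality finishes this case.

Finally, $f$ is a convolution of $\varphi$ with a probability measure. So the left side of claim 3 is at most $\int(y^TMy-\mathrm{Tr}M)^2\varphi\le2\|M\|_F^2$. ∎

**Lemma 4.2.** *Let $r\le\sqrt p$. Put $J'=J$ if $\rho\ge1/2$, and $J'=\theta^2\rho^2(\rho^2+r^2/p)$ otherwise. Then $\varepsilon\gtrsim\min\{r^2,mp/(NJ')\}$.*

*Proof.* Fix an orthonormal basis of $\mathcal T_A$ whose elements each have a single nonzero column. Give the coordinates of $T$ independent priors with density $\beta^{-1}\cos^2(\pi t/2\beta)$ on $[-\beta,\beta]$, where $\beta^2=r^2/(4n)$. Then $\|t_j\|^2\le r^2/(4p)$ and $D(T)\in\mathcal X(D_0,r)$.

The van Trees inequality [12] states that, for every estimator $\widehat T$ and every fixed unit vector $U\in\mathcal T_A$,
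$$\mathrm E\langle U,\widehat T-T\rangle^2\ge\big(N\,\mathrm E\|\dot f_U\|_f^2+\pi^2/\beta^2\big)^{-1}.\tag{9}$$
Here $\dot f_U$ is the derivative of $f$ with respect to $T$ in direction $U$. Differentiating each Gaussian component with respect to its covariance gives
$$\dot f_U=\rho\theta\sum_j\partial_{v_j}\partial_{d_j}f_j .$$

If $\rho\ge1/2$, Lemma 4.1 gives $\|\dot f_U\|_f^2\lesssim J$ for each basis element. Summing (9) with $\widehat T=P_A\widehat D$ proves the claim.

If $\rho<1/2$, let $\mathcal V$ be the subspace of $\mathcal T_A$ on which $D_0U^T$ is skew-symmetric. Our standing assumptions give $m(m+1)/2\le0.52n$, so $\dim\mathcal V\ge0.48n$. For $U\in\mathcal V$,
$$\frac{\dot f_U}{\rho\theta}=\sum_j\partial_{v_j}\partial_{d_j}(f_j-f)+\mathrm{Tr}\big((DV^T-D_0U^T)\nabla^2f\big).$$
The right side defines a linear map on all of $\mathcal T_A$. By Lemma 4.1 and (7), the image of each basis element has squared norm $\lesssim\rho^2+r^2/p$. Restricting a linear map to a subspace does not increase its Hilbert–Schmidt norm. Hence the sum of $\|\dot f_U\|_f^2$ over an orthonormal basis of $\mathcal V$ is $\lesssim nJ'$. Sum (9) over that basis and apply Jensen's inequality. ∎

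The term $r^2/p$ appears because $\mathcal V$ preserves $DD^T$ only to first order. To remove it, we construct a packing whose members have exactly the same covariance.

We use Gromov's waist theorem [13]. For every continuous map $F:\mathbb S^{n-1}\to\mathbb R^k$ with $k<n$, some fiber of $F$ has the following property: for every $t>0$, its geodesic $t$-neighborhood has at least the measure of the $t$-neighborhood of a great subsphere of codimension $k$.

**Lemma 4.3.** *Let $r\le1$ and $s\rho\le1/2$. Let $q\ge2$ be an integer with $\sum_{k=1}^{q-1}\binom{m+2k-1}{2k}\le0.52n$; the value $q=2$ always qualifies. Then, with $c_q>0$ depending only on $q$,*
$$\varepsilon\ge c_q\min\Big\{r^2,\frac{mp^3}{Ns^{2q-2}\rho^{2q}}\Big\}.$$

*Proof.* Let $M=D_SD_S^T$. Let $\theta_k$ be the probability that $S$ contains $k$ given distinct indices, with $\theta_k=0$ for $k>s$. Then
$$\mathrm EM^{\otimes k}=\theta_k(DD^T)^{\otimes k}+\Phi_k,\qquad\Phi_k=\sum_{\mathbf j\in[p]^k}\pi_{\mathbf j}\bigotimes_{l=1}^kd_{j_l}d_{j_l}^T,$$
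where $\pi_{\mathbf j}=\mathrm P(j_1,\dots,j_k\in S)-\theta_k\ge0$. Only tuples with a repeated index carry weight, so $\sum_{\mathbf j}\pi_{\mathbf j}\le k^2s^{k-1}$. By symmetry, the tuples with a given value of $j_l$ have total weight at most $k^2\theta s^{k-2}$.

Each tensor factor has unit Frobenius norm. So the first derivative of a tensor product in direction $U$ has norm $\lesssim\sum_l\|u_{j_l}\|$, and the second has norm $\lesssim k\sum_l\|u_{j_l}\|^2$.

Regard $\Phi(T)=(\rho^k\Phi_k)_{k\ge q}$ as a map into a Hilbert direct sum, and let $\mathcal L$ be its derivative at $0$. Put $\beta=C_q\theta\rho^qs^{q-2}$. Summing over $k$ with $s\rho\le1/2$ gives
$$\|\mathcal L\|_{\rm HS}^2\le n\beta^2,\qquad\|\Phi(T)-\Phi(0)-\mathcal LT\|\le\beta\|T\|_F^2 .\tag{10}$$
In particular, at most $n/100$ singular values of $\mathcal L$ exceed $10\beta$.

On the sphere $\|T\|_F=R\le r/2$, let $F(T)$ list the coordinates of $T$ along these singular directions, together with $\mathrm{Sym}\,\mathrm EM^{\otimes k}$ for $1\le k<q$. This map has at most $0.53n$ components.

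On a fiber of $F$, the matrix $DD^T$ is constant, and (10) gives $\|\Phi(T)-\Phi(T')\|\lesssim\beta R$. Moreover $f\ge e^{-s\rho/2}\varphi$, since $\det(I+\rho M)\le e^{s\rho}$. By (8), any two points of a fiber satisfy
$$\mathrm{KL}(f\,\|\,f')\le\int\frac{(f-f')^2}{f'}\lesssim\beta^2R^2 .$$

Now take the fiber given by the waist theorem. The $60^\circ$-neighborhood of a great subsphere consists of the unit vectors whose normal component has squared norm at most $3/4$. By Markov's inequality, its measure is at least $1-0.53/0.75>1/4$.

Choose a maximal $5^\circ$-separated subset of the fiber, of size $L$. The $65^\circ$ caps around its points cover the $60^\circ$-neighborhood of the fiber. By the standard cap bound, each has measure at most $e^{-n\cos^2(65^\circ)/2}\le e^{-0.089n}$. Since $n\ge65$, it follows that $\log L\ge0.06n$.

The resulting $L$ dictionaries lie in $\mathcal X(D_0,r)$ and are at least $R/12$ apart. Take $R^2=\min\{r^2/4,\ cn/(N\beta^2)\}$. By Fano's inequality, every test between them errs with probability at least $1-(CN\beta^2R^2+\log2)/\log L\ge1/2$. Hence $\varepsilon\gtrsim R^2$. ∎

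### 4.2 The Upper Bound

We fix a large absolute constant $C_1$, and then take $c_0$ small in terms of $C_1$. Implicit constants depend on neither, except in the final risk bounds. Put $\alpha=c_0/\ell^3$. Since $\kappa\ge p/m\ge1$, condition (5) gives
$$r,\ \mu,\ \theta\kappa\le\alpha/\kappa,\qquad m\ge s/\alpha,\qquad p\ge1/c_0 .\tag{11}$$
Every member of $\mathcal X(D_0,r)$ has squared spectral norm at most $4\kappa$. Its restricted isometry constant of order $2s$ is at most $\delta+3r\le4\sqrt\alpha$.

Both of our estimators match a statistic to its exact expectation, which removes any error floor due to bias.

**Lemma 4.4.** *Let $G\in\mathcal T_A$ be a statistic of one signal, with continuously differentiable mean $\mathcal M(T)$. Let $R\le1/2$ and $\gamma>0$. Suppose that throughout $\mathcal X(A,R)$, for all unit $U\in\mathcal T_A$,*
$$\langle\partial_U\mathcal M,U\rangle\ge\gamma,\qquad\mathrm E\|G\|_F^2\le B .$$
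*Let $\bar G$ be the average over $N$ signals. Let $\widehat D$ minimize $\|\bar G-\mathcal M\|_F$ over a compact subset of $\mathcal X(A,R)$ that contains $D$. Then $\mathrm E\|\widehat D-D\|_F^2\le16B/(N\gamma^2)$.*

*Proof.* Integrating along the segment from $T$ to $\widehat T$ gives
$$\gamma\|\widehat T-T\|_F\le\|\mathcal M(\widehat T)-\mathcal M(T)\|_F\le2\|\bar G-\mathcal M(T)\|_F .$$
Square and take expectations. ∎

**Lemma 4.5.** *If (5) holds and $\rho\le C_1\ell^2$, then $\varepsilon\lesssim mp/(NJ)$.*

*Proof.* Take $A=D_0$ and $R=r$. Define
$$\psi_0(z)=\begin{cases}z^3,&\rho<1/2,\\ z\min\{1,\theta e^{bz^2/2}\},&\rho\ge1/2,\end{cases}\qquad h(\omega)=\mathrm E\psi_0'(\sqrt\omega\,\zeta).$$
Put $\psi(z)=\psi_0(z)-h(1)z$ and $W=h(1+\rho)-h(1)$. We use the statistic
$$G=P_A\big(y\,\psi(A^Ty)^T\big),$$
where $\psi$ acts entrywise. Its form follows thresholded averaging [4], and the linear correction follows FastICA [14].

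Let $c_{ji}=\langle a_j,d_i\rangle$. The matrix $(c_{ji})$ has spectral norm at most $2\kappa$. Its rows and columns have squared norms at most $4\kappa$. Furthermore,
$$c_{jj}\ge\sqrt{1-r^2},\qquad|c_{ji}|\le\alpha/\kappa\ \ (i\ne j),\qquad\sum_{i\in S\setminus\{j\}}c_{ji}^2\le(\delta+r)^2\le4\alpha .$$
Given $S$, the variance of $\langle a_j,y\rangle$ is $\omega_j=1+\rho\sum_{i\in S}c_{ji}^2$. It satisfies
$$\big|\omega_j-1-\rho\mathbf 1_{j\in S}\big|\le4\rho\alpha\le1/\ell .\tag{12}$$

*Step 1: scalar estimates.* We claim that
$$0\le\rho h'\le\Lambda W\quad\text{on }[1,\,1+\rho+1/\ell],\qquad\text{where }\Lambda=CC_1\ell^3 .\tag{13}$$
Note that $\Lambda\alpha$ can be made as small as we wish. For $\rho<1/2$ the claim is clear, since $h(\omega)=3\omega$ and $W=3\rho$.

For $\rho\ge1/2$, Gaussian integration by parts gives $h(\omega)=\Psi_\theta(b\omega)$. We first check that $W\asymp\Psi_\theta(\rho)$.

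- If $\rho\le2$, then $h(1)\le6\theta$ by (4), while the event $|\zeta|\le1$ contributes at least $c\theta$ to $W$.
- If $\rho>2$, then $h(1)\le\Psi_\theta(4/3)\le\Psi_\theta(2)/2\le\Psi_\theta(\rho)/2$ by (4), since $\theta$ is small.

Where the minimum in (3) is below $1$, its exponent is at most $\ell$. Hence $0\le\omega h'\le\ell h$. This gives $h\le e\Psi_\theta(\rho)$ on the interval, and (13) follows.

*Step 2: the slope.* Let $\|U\|_F=1$, $e_{ji}=\langle u_j,d_i\rangle$ and $\dot c_{ji}=\langle a_j,v_i\rangle$. Both arrays have sum of squares at most $4\kappa$, and $|e_{jj}|,|\dot c_{jj}|\le2r\|u_j\|$. Integration by parts given $S$ yields
$$\langle\mathcal M,U\rangle=\rho\sum_j\mathrm E\Big[(h(\omega_j)-h(1))\sum_{i\in S}c_{ji}e_{ji}\Big].$$
Put $W_{ji}=\mathrm E[h(\omega_j)-h(1)\mid i\in S]$. Differentiating,
$$\begin{aligned}\langle\partial_U\mathcal M,U\rangle={}&\rho\theta\sum_{j,i}W_{ji}\big(c_{ji}\langle u_j,v_i\rangle+\dot c_{ji}e_{ji}\big)\\&+2\rho^2\sum_j\mathrm E\Big[h'(\omega_j)\Big(\sum_{i\in S}c_{ji}e_{ji}\Big)\Big(\sum_{i\in S}c_{ji}\dot c_{ji}\Big)\Big].\end{aligned}\tag{14}$$

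By (12) and (13), $|W_{jj}-W|\le4\Lambda\alpha W$. With (7), the diagonal terms in the first line contribute at least $\rho\theta W(1-C\Lambda\alpha)$.

For $i\ne j$, (13) gives
$$0\le W_{ji}\le\Lambda W(c_{ji}^2+4\theta\kappa)\lesssim\Lambda W\alpha/\kappa .$$
Therefore $\sum_{i\ne j}W_{ji}|\dot c_{ji}e_{ji}|\lesssim\Lambda\alpha W$.

Next let $i_j$ minimize $c_{ji}^2$ over $i\ne j$. Exchanging $i$ and $i_j$ couples the two conditional laws of $S$ and changes $\omega_j$ by at most $\rho c_{ji}^2$. So $|W_{ji}-W_{ji_j}|\le\Lambda Wc_{ji}^2$. Split the matrix $(W_{ji}c_{ji})_{i\ne j}$ into $(W_{ji_j}c_{ji})_{i\ne j}$ and a remainder. The first part is a row rescaling of $(c_{ji})_{i\ne j}$, so its spectral norm is $\lesssim\Lambda\alpha W$. The remainder has absolute row and column sums $\lesssim\Lambda\alpha W$. Thus
$$\Big|\sum_{i\ne j}W_{ji}c_{ji}\langle u_j,v_i\rangle\Big|\lesssim\Lambda\alpha W .$$

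For the second line of (14), use $\mathrm E(\sum_{i\in S}g_i)^2\le\theta\sum_ig_i^2+\theta^2(\sum_ig_i)^2$. This gives
$$\sum_j\mathrm E\Big(\sum_{i\in S}c_{ji}e_{ji}\Big)^2\lesssim\theta(r^2+\alpha^2/\kappa)+\theta^2\kappa^2\lesssim\theta\alpha,$$
and the same bound holds with $\dot c$ in place of $e$. By Cauchy–Schwarz and (13), the second line has absolute value $\lesssim\rho\theta\Lambda\alpha W$. Altogether, $\langle\partial_U\mathcal M,U\rangle\ge\rho\theta W/2$.

*Step 3: the second moment.* Given $S$, the covariance of $y$ has trace $m+s\rho\le2m$ and spectral norm at most $1+2\rho$. Conditioning on $\langle a_j,y\rangle$ gives
$$\mathrm E\|G\|_F^2\le\sum_j\mathrm E\big[\psi(\sqrt{\omega_j}\,\zeta)^2\,(2m+(1+2\rho)\zeta^2)\big].$$
For $\rho<1/2$ this is $\lesssim mp$. Lemma 4.4 then gives risk $\lesssim mp/(N\theta^2\rho^4)\asymp mp/(NJ)$.

For $\rho\ge1/2$, put $Q(\omega)=\mathrm E\psi_0(\sqrt\omega\,\zeta)^2$. Since $0\le z\psi_0'/\psi_0\le1+2\ell$,
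$$0\le\omega Q'\le(1+2\ell)Q,\qquad\mathrm E[\zeta^2\psi_0(\sqrt\omega\,\zeta)^2]=Q+2\omega Q'\lesssim\ell Q .$$
We also have $h(1)^2\le Q(1)$, $\mathrm E\omega_j\le3$ and $\rho\ell\le m$. Together with (12), these give
$$\mathrm E\|G\|_F^2\lesssim mp\,\big(Q(1)+\theta Q(1+\rho)\big).$$

Clearly $Q(1+\rho)\le(1+\rho)\Psi_\theta(\rho)$. Moreover $Q(1)=\Psi_{\theta^2}(2b)\lesssim\theta\rho\Psi_\theta(\rho)$. For $\rho\ge2$, this follows from (4). For $\rho<2$, bound one factor of the squared minimum by $\theta e^{b\zeta^2/2}$, which gives $Q(1)\le\theta(1+\rho)^{3/2}\Psi_\theta(\rho)$.

Lemma 4.4 now gives risk $\lesssim mp/(N\theta\rho\Psi_\theta(\rho))\le mp/(NJ)$. ∎

At higher SNR, the interference between atoms has to be subtracted.

**Lemma 4.6.** *Suppose that (5) holds and $\rho\ge C_1\ell^2$. Let $A\in\mathcal X(D_0,r)$ and $R\le r$. There is a randomized estimator with values in $\mathcal X(D_0,r)$ such that, for all $D\in\mathcal X(D_0,r)\cap\mathcal X(A,R)$,*
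$$\mathrm E\|\widehat D-D\|_F^2\lesssim\frac1N\Big(\frac{mp}{\theta\rho}+p^2\ell^2R^2\Big).$$

*Proof.* Let $D\in\mathcal X(A,R)$ and $\Delta=D-A$. Put
$$\tau^2=1+C_1\rho\ell R^2,\qquad\lambda=40\tau\sqrt\ell,\qquad\nu=10R\sqrt{\rho\ell}.$$
By (11),
$$\nu/\tau+\ell\tau/\sqrt\rho\lesssim C_1^{-1/2},\qquad\text{and in particular}\quad\lambda^2\le\rho .\tag{15}$$

Let $\eta$ be the firm threshold [15]. It is odd, vanishes on $[0,\lambda]$, equals $2(t-\lambda)$ on $[\lambda,2\lambda]$, and equals $t$ beyond. The function $\chi(t)=\eta(t)-t$ is $1$-Lipschitz, bounded by $\lambda$, and zero outside $[-2\lambda,2\lambda]$.

Draw an independent $\xi\sim\mathcal N(0,\tau^2I)$, put $y'=y+\xi$, and consider the equation
$$\hat x=\eta\big(\hat x+A^T(y'-A\hat x)\big).\tag{16}$$
It has at most one $s$-sparse solution, because its right side is a contraction on any $2s$ coordinates. Let $\hat x$ be this solution if it exists and satisfies $\|y'-A\hat x\|\le p\lambda$. Otherwise let $\hat x=0$. As in [6], we use a residual statistic,
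$$G=P_A\big((y-A\hat x)\hat x^T\big).$$

*Step 1: an auxiliary error vector.* Fix $S$, and put $H=A_S^TA_S-I$. For $z\in\mathbb R^m$, define $e(x,z)$, supported on $S$, by
$$e=g+\chi(x_S+g),\qquad g=\mathrm{clip}_{[-\lambda,\lambda]}(A_S^Tz-He).$$
This equation is a contraction in $e$. Its solution is $C$-Lipschitz and odd in $(x,z)$, and $|e_j|\le2\lambda$. The solution does not change as $x_j$ ranges over $\{|x_j|\ge3\lambda\}$. Write $e=e(x,w+\xi)$.

Consider a locally Lipschitz function $F(x_S,w,\xi)$ of polynomial growth which, as a function of each single $x_j$, is constant on $\{|x_j|\ge6\lambda\}$. We claim that
$$\mathrm{Var}(F\mid S)\lesssim\lambda^2\,\mathrm E[\|\nabla F\|^2\mid S].\tag{17}$$
By tensorization of variance, it suffices to check this one coordinate at a time. For $w$ and $\xi$, it is the Gaussian Poincaré inequality. For $x_j$, subtract the constant value, and apply the Lebesgue Poincaré inequality on $[-6\lambda,6\lambda]$. On that interval the density of $x_j$ varies by a factor of at most $e^{18}$.

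Since $\mathrm E[e\mid S]=0$, (17) gives
$$\mathrm E[ee^T\mid S]\preceq C\lambda^2I,\qquad\mathrm P\big(|\langle a,e\rangle|>t\mid S\big)\le C\exp\Big(-\frac{ct}{\lambda\|a\|}\Big).\tag{18}$$
The tail bound is the argument of [16]. By (17), the moment generating function of $\langle a,e\rangle$ satisfies $\phi(t)\le\phi(t/2)^2/(1-Ct^2\lambda^2\|a\|^2)$. Iterating shows that $\phi(\pm c/(\lambda\|a\|))\le C$.

*Step 2: the decoder.* With probability at least $1-p^{-16}$, we have $\|\Delta x\|\le\nu$ and $\|w+\xi\|\le p\lambda/2$, and for all $i\in[p]$,
$$|\langle a_i,w+\xi\rangle|\le\lambda/4,\qquad\Big|\sum_{l\in S\setminus\{i\}}\langle a_i,a_l\rangle e_l\Big|\le\lambda/4 .$$
The last bound follows from (18) with $\|a\|\le4\sqrt\alpha$. The others are Gaussian tail bounds. Call this event $\mathcal E$.

Let $e'=e(x,w+\xi+\Delta x)-e$. On $\mathcal E$ we have $\|e'\|\lesssim\nu$, and for every $i$,
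$$\Big|\langle a_i,w+\xi+\Delta x\rangle-\sum_{l\in S\setminus\{i\}}\langle a_i,a_l\rangle(e_l+e_l')\Big|\le\lambda/2+C\nu\le\lambda .$$
So the clipping is inactive on $S$, and $\eta$ returns zero off $S$. Thus $x+e+e'$ solves (16). Its residual has norm at most $p\lambda/2+\nu+4\lambda\sqrt s\le p\lambda$. Hence
$$\hat x=x+e+e'\quad\text{on }\mathcal E .$$

To handle $\mathcal E^c$, note that $\|\hat x\|\le2(\|y'\|+p\lambda)$ always, and that $\|y-A\hat x\|\le p\lambda+\|\xi\|$ when $\hat x\ne0$. Therefore $\|\hat x\|_{L^8}\lesssim p\sqrt\rho$ and $\|G\|_{L^4}\lesssim p^2\lambda\sqrt\rho$. By Hölder's inequality, every random variable $X$ satisfies $\|X\mathbf 1_{\mathcal E^c}\|_{L^2}\le p^{-4}\|X\|_{L^4}$.

*Step 3: the slope.* Let $\|U\|_F=1$, so that $\langle G,U\rangle=\langle y-A\hat x,U\hat x\rangle$. The decoder depends only on $y'$ and grows at most linearly. Differentiating the explicit factor $y$ and the Gaussian density of $y'$ given $y$, we obtain
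$$\langle\partial_U\mathcal M,U\rangle=\mathrm E\langle Vx,U\hat x\rangle+\mathrm E[\langle G,U\rangle Z],\qquad Z=\langle\xi,Vx\rangle/\tau^2 .\tag{19}$$
Here $\mathrm E[Z\mid x,w]=0$ and $\|Z\|_{L^2}\le2\sqrt{\theta\rho}/\tau$.

By (7), $\mathrm E\langle Vx,Ux\rangle=\theta\rho$. Since $\mathrm E\|U_S\|_F^2=\theta$, Step 2 and (18) give $\|U(\hat x-x)\|_{L^2}\lesssim\lambda\sqrt\theta+p^{-3}\sqrt\rho$. By (15), the first term of (19) is at least $3\theta\rho/4$.

For the second term, put $g_0=\langle w-Ae,U(x+e)\rangle$. On $\mathcal E$,
$$\langle G,U\rangle-g_0=\langle\Delta x-Ae',\,U(x+e+e')\rangle+\langle U_S^T(w-Ae),\,e'\rangle .$$
Using (18) on $\mathcal E$, and $\|g_0\|_{L^4}\lesssim p^2\lambda\sqrt\rho$ on $\mathcal E^c$, we get
$$\|\langle G,U\rangle-g_0\|_{L^2}\lesssim\sqrt{\theta\rho}\,(\nu+\lambda p^{-3/2}).$$

Let $x^\circ$ be obtained by applying to each entry of $x$ the odd tent function that equals $t$ on $[0,3\lambda]$ and $(6\lambda-t)_+$ beyond. With $\Gamma=A_S^TU_S$, and all coefficient vectors restricted to $S$,
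$$g_0=\langle w,Ux\rangle+F-e^T\Gamma(x-x^\circ),\qquad F=\langle w,Ue\rangle-e^T\Gamma(e+x^\circ).$$
Inequality (17) applies to $F$, and
$$\|\nabla F\|\lesssim\|Ue\|+\|U_S^Tw\|+\|\Gamma(e+x^\circ)\|+\|\Gamma^Te\| .$$
Hence (18) gives $\mathrm E\,\mathrm{Var}(F\mid S)\lesssim\lambda^4\theta$.

For the last term of $g_0$, condition on $S,w,\xi$, on the set $\{j:|x_j|\le3\lambda\}$, and on the entries of $x$ in that set. Then $e$ is fixed. The entries of $x-x^\circ$ are independent and symmetric, with variances $\lesssim\rho$. Since $\Gamma$ has zero diagonal, $\mathrm E\|\Gamma\|_F^2\le4\theta^2\kappa$. Thus
$$\mathrm E\big(e^T\Gamma(x-x^\circ)\big)^2\lesssim\rho\,\mathrm E\|\Gamma^Te\|^2\lesssim\rho\lambda^2\theta^2\kappa .$$

Finally, $Z$ is uncorrelated with $\langle w,Ux\rangle+\mathrm E[F\mid S]$. Combining the estimates with (11) and (15),
$$|\mathrm E[\langle G,U\rangle Z]|\le C\theta\rho\Big(\frac\nu\tau+\frac{\ell\tau}{\sqrt\rho}+\sqrt{\ell\theta\kappa}+\frac{\sqrt\ell}{p^{3/2}}\Big)\le\frac{\theta\rho}4 .$$
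So the slope is at least $\theta\rho/2$.

*Step 4: the second moment.* On $\mathcal E$ we have $\|G\|_F^2\lesssim(\|w\|^2+s\lambda^2)(\|x\|^2+s\lambda^2)$. Including $\mathcal E^c$ as in Step 2, we get $\mathrm E\|G\|_F^2\lesssim(m+s\lambda^2)s\rho$. By (11), $s\lambda^2\lesssim m+C_1s\rho\ell^2R^2$. Now apply Lemma 4.4 on $\mathcal X(A,R)\cap\mathcal X(D_0,r)$. ∎

### 4.3 Proof of Theorem 3.1

*(a)* If $\rho\ge1/2$, apply Lemma 4.2. If $\rho<1/2$, then $J\asymp\theta^2\rho^4$, and Lemma 4.2 again suffices when $r\le\rho\sqrt p$. In the remaining case, $r\le1$ and $\rho<r/\sqrt p\le1/(2s)$. Then Lemma 4.3 with $q=2$ gives the claim.

*(b)* The estimator $\widehat D=D_0$ has risk at most $r^2$. By Lemma 4.5 we may assume $\rho\ge C_1\ell^2$. Since $J\le\theta\rho$, it suffices to attain risk $\lesssim mp/(N\theta\rho)$. Randomization is harmless, since averaging over it does not increase the MSE.

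Put $R_*^2=m/(s\rho\ell^2)$. If $r\le R_*$, apply Lemma 4.6 with $A=D_0$ and $R=r$.

Otherwise the second alternative in (6) holds. We halve the radius $K=\lceil\log_2(r/R_*)\rceil\lesssim\log\rho$ times, using the median device of [17].

Suppose that $\|D-A\|_F\le R$, where $R_*\le R\le r$. By Lemma 4.6 and Markov's inequality, a batch of $N_1=\lceil Cp^2\ell^2\rceil$ fresh signals gives an estimate within $R/6$ of $D$ with probability at least $3/4$. Form $L=\lfloor N/(2KN_1)\rfloor$ independent estimates of this kind. Replace $A$ by one of them that lies within $R/3$ of more than half of them, if there is one. By Hoeffding's inequality, the new $A$ is within $R/2$ of $D$, except with probability $e^{-L/8}$.

After $K$ rounds, apply Lemma 4.6 to the remaining signals, of which there are at least $N/2$. All iterates lie in $\mathcal X(D_0,r)$, so the risk is at most
$$\frac{Cmp}{N\theta\rho}+4r^2Ke^{-L/8}.$$
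Since $N\le4KLN_1$ and $m\ge s\ell^2$, the first term is $\gtrsim1/(KL\rho)$. With a large enough constant in (6), we have $L\ge32\log\rho$. Hence $K^2L\rho\,e^{-L/8}\lesssim1$, and the second term is at most a constant times the first. ∎

## 5. Examples

For an orthonormal $D_0$, condition (5) reads $r+s/p\le c_0/\ell^3$.

For the identity–Hadamard dictionary, a small instance of which is simulated in [1], we have $\kappa=2$, $\mu=m^{-1/2}$ and $\delta\le2s/\sqrt m$. So (5) holds for large $m$ when $s\le c\sqrt m/\ell^{3/2}$ and $r\le c/\ell^3$.

If the columns of $D_0$ are independent and uniform on the sphere, standard estimates give $\kappa\lesssim p/m$, $\mu^2\lesssim\ell/m$ and $\delta^2\lesssim s\ell/m$ with high probability. Then (5) holds when
$$p\le\frac{c\,m^{3/2}}{\ell^{7/2}},\qquad s\le\frac{c\,m^2}{p\,\ell^4},\qquad r\le\frac{c\,m}{p\,\ell^3}.$$
This range includes $r=1/\sqrt p$. At bounded redundancy $p/m$, it allows sparsity of order $m/\log^4m$.

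## 6. Conclusion

Under the hypotheses of Theorem 3.1, the minimax risk of dictionary learning has order $\min\{r^2,mp/(NJ)\}$. Unknown supports cost a power of $p/s$ at any fixed SNR, and only a constant once the SNR reaches $\log(p/s)$.

We have not optimized the constants or condition (5), and we do not claim that the estimators are computationally efficient. The risk also remains undetermined when both alternatives in (6) fail, that is, for very high SNR combined with few samples.
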